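# A Second-Order Law of the Iterated Logarithm for $L_p$-Norms of Kernel Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a cumulative distribution function (CDF) $F$ has a Lipschitz density, and that the kernel is a probability density with mean zero and finite variance. We study the difference between the $L_p(dF)$-errors of the kernel estimator and the empirical CDF. For $1\le p<\infty$, we find the almost sure upper limit of this difference divided by $h_n^2+h_n/\sqrt{2n\log\log n}$, whenever $h_n\to0$ and $h_n\sqrt{n\log\log n}$ has a limit in $[0,\infty]$. For $p>1$, we also give an explicit almost sure expansion of the error, uniform over bandwidths tending to zero. The known law of the iterated logarithm (LIL) for the kernel estimator is a consequence. For $1<p\le2$, we obtain the exact bandwidth threshold below which smoothing almost surely reduces the error for all large $n$.

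**Keywords:** $L_p$-norm; second-order LIL; kernel estimator; empirical CDF; local time

**MSC:** 60F15; 62G05; 62G30

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with a continuous CDF $F$, and let $F_n(x)=n^{-1}\sum_{i\le n}I(X_i\le x)$. Write
$$\ell_n=\log\log n,\qquad a_n=\sqrt{2\ell_n/n},\qquad \|u\|_{p,F}=\Big(\int|u|^p\,dF\Big)^{1/p}.$$
Smirnov (1944) [1] and Chung (1949) [2] showed that $\limsup a_n^{-1}\|F_n-F\|_\infty=1/2$ almost surely (a.s.). Finkelstein (1971) [3] found the functional form of this law. Gajek, Kałuszka and Lenic (1996) [4] computed the constant in
$$\limsup_{n\to\infty}a_n^{-1}\|F_n-F\|_{p,F}=C(p)\quad\text{a.s.},\qquad 1\le p<\infty. \tag{1}$$

The kernel estimator with kernel $k$ and bandwidth $h$, studied by Nadaraya (1964) [5] and Yamato (1973) [6], is
$$\hat F_{n,h}(x)=\int F_n(x-hz)k(z)\,dz .$$
Winter (1979) [7] and Degenhardt (1993) [8] proved the Chung–Smirnov law for such estimators. Giné and Nickl (2009) [9] gave an exponential inequality for $\|\hat F_{n,h}-F_n\|_\infty$. For bounded $F''$ and $nh_n^4/\ell_n\to0$, Cheng (2024) [10] proved that
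$$\limsup_{n\to\infty}a_n^{-1}\|\hat F_{n,h_n}-F\|_{p,F}=C(p)\quad\text{a.s.} \tag{2}$$

The effect of smoothing on the error is measured by
$$D_n(h)=\|\hat F_{n,h}-F\|_{p,F}-\|F_n-F\|_{p,F}.$$
The proof of (2) uses the bound $|D_n(h_n)|\le\|\hat F_{n,h_n}-F_n\|_\infty=o(a_n)$. Our purpose is to replace this bound by an LIL for $D_n$ itself, with no additional assumption on $F$ or $k$ and without the condition $nh_n^4/\ell_n\to0$. The critical bandwidths turn out to be of order $(n\ell_n)^{-1/2}$, and there the normalization is of order $1/(n\ell_n)$. Since $\|\hat F_{n,h}-F_n\|_\infty\ge1/(2n)$, estimates of the uniform distance cannot reach this scale.

Second-order comparisons of the two estimators are classical for mean squared errors; see Azzalini (1981) [11], Reiss (1981) [12] and Jones (1990) [13]. The kernel constants $\mu_2$ and $\psi$ below come from that literature. The closest work on realized errors that we know is Shirahata and Chu (1992) [14]. They showed that the advantage of smoothing in the mean need not carry over to the integrated squared error. We know of no earlier second-order almost sure law for $D_n$.

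Our proof identifies the gain from smoothing with a gap in Jensen's inequality, and evaluates the gap through the quadratic variation of the empirical process. Related links between smoothing and occupation measures are known for semimartingales; see Wschebor (2006) [15] and Bérard Bergery and Vallois (2008) [16]. The lower bounds use the classical change-of-measure method.

Section 2 states the assumptions and results, and Section 3 contains the proofs. Limits are taken as $n\to\infty$ unless otherwise indicated.

## 2. Assumptions and the Main Results

**Assumption 1.** *The kernel $k$ is a probability density with $\int zk(z)\,dz=0$ and $\mu_2=\int z^2k(z)\,dz<\infty$.*

**Assumption 2.** *$F$ has a density $f$ that is Lipschitz on $\mathbb R$, with constant $M$.*

Both follow from the assumptions in [10]. Let $Z,Z'$ be independent variables with density $k$, independent of the sample. Put
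$$\psi=\tfrac12E|Z-Z'|,\qquad w=f\circ F^{-1},\qquad v=\tfrac12\mu_2\,f'\circ F^{-1},\qquad \beta_p=\|v\|_p=\tfrac12\mu_2\|f'\|_{p,F},$$
where $\|\cdot\|_p$ is the norm of $L_p[0,1]$. For nonzero $g\in L_p[0,1]$, define
$$A(g)=\frac{\int_0^1|g|^{p-1}\operatorname{sgn}(g)\,v\,dt}{\|g\|_p^{p-1}},\qquad 
B(g)=\frac{(p-1)\psi}{2}\,\frac{\int_0^1|g|^{p-2}w\,dt}{\|g\|_p^{p-1}}\in[0,\infty].$$
Here $|g|^0=1$, and $B=0$ when $p=1$. Note that $|A|\le\beta_p$, and that $A(cg)=A(g)$ and $B(cg)=B(g)/c$ for $c>0$.

Let $\alpha_n(t)=n^{-1/2}\sum_{i\le n}\{I(\xi_i\le t)-t\}$, where $\xi_i=F(X_i)$. The first result separates the bias from the gain due to smoothing.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $1\le p<\infty$. With probability one, for every sequence $\varepsilon_n\to0$, uniformly in $0<h\le\varepsilon_n$,*
$$\sqrt n\,\|\hat F_{n,h}-F\|_{p,F}=\|\alpha_n+\sqrt n\,h^2v\|_p-G_n(h)+o(\sqrt n\,h^2). \tag{3}$$
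*Here $G_n(h)=(1+o(1))\,hB(\alpha_n)$ if $p>1$, and $0\le G_n(h)=O(h\log^2n)$ if $p=1$.*

**Corollary 1.** *Let $d_n=a_n$ if $p>1$, and $d_n=n^{-1/2}\log^2n$ if $p=1$. Under the assumptions of Theorem 1, a.s. and uniformly in $0<h\le\varepsilon_n$,*
$$-(\beta_p+o(1))h^2-O(hd_n)\le D_n(h)\le(\beta_p+o(1))h^2. \tag{4}$$
*In particular, (2) holds for all bandwidths, random or not, such that $nh_n^4/\ell_n\to0$ a.s.*

Let $\mathcal K$ be the set of absolutely continuous functions $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\|g'\|_2\le1$. For $0\le\theta\le1$, set
$$\Gamma_p(\theta)=\sup\{\theta A(g)-(1-\theta)B(g):\ g\in\mathcal K,\ g\ne0,\ B(g)<\infty\}.$$
The main result is the following second-order LIL.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $1\le p<\infty$. Let $h_n>0$ be nonrandom, with $h_n\to0$ and $h_n\sqrt{2n\ell_n}\to\lambda\in[0,\infty]$. Put $\theta=\lambda/(1+\lambda)$, with $\theta=1$ if $\lambda=\infty$, and*
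$$r_n=h_n^2+\frac{h_n}{\sqrt{2n\log\log n}}.$$
*Then*
$$\limsup_{n\to\infty}\frac{\|\hat F_{n,h_n}-F\|_{p,F}-\|F_n-F\|_{p,F}}{r_n}=\Gamma_p(\theta)\quad\text{a.s.} \tag{5}$$
*For $p>1$, the exceptional null set does not depend on $(h_n)$, so the bandwidths may be data-driven.*

**Corollary 2.** *Under the assumptions of Theorem 2, the following hold.*

*(i) $\Gamma_p(1)=\beta_p>0$, $\ \Gamma_1(\theta)=\theta\beta_1$, and $\ \Gamma_2(0)=-\frac\pi2\psi\,Ef(X)$.*

*(ii) If $p>1$ and $h_n/a_n$ has a limit in $[0,\infty]$, then the order in (4) is exact:*
$$0<\limsup_{n\to\infty}\frac{|D_n(h_n)|}{h_n^2+h_na_n}<\infty\quad\text{a.s.}$$

*(iii) If $p\ge2$ and $nh_n^4/\ell_n\to0$, then a.s. the sequence*
$$\frac{\|\hat F_{n,h_n}-F\|_{p,F}^p-\|F_n-F\|_{p,F}^p}{p\,a_n^{p-1}r_n}$$
*is bounded and its set of limit points is $\Xi(\mathcal K)$, where*
$$\Xi(g)=\theta\int_0^1|g|^{p-1}\operatorname{sgn}(g)\,v\,dt-(1-\theta)\frac{(p-1)\psi}2\int_0^1|g|^{p-2}w\,dt .$$

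Theorem 2 also locates the first bandwidth at which smoothing fails to help.

**Corollary 3.** *Let Assumptions 1 and 2 hold, let $1<p\le2$, and put $h_n^*=\inf\{h>0:D_n(h)\ge0\}$. Then a.s.*
$$\liminf_{n\to\infty}h_n^*\sqrt{2n\log\log n}=\lambda_p:=\inf\Big\{\frac{B(g)}{A(g)}:g\in\mathcal K\setminus\{0\},\ A(g)>0\Big\}\in(0,\infty).$$
*In particular,*
$$\lambda_2=\frac{2\psi\,Ef(X)}{\mu_2\sqrt{\operatorname{Var}(f(X)^2)}}.$$

**Remark 1.** The usual bandwidths $h_n\asymp n^{-1/3}$ have $\theta=1$. For every $p\ge1$, they therefore give a larger error than $F_n$ infinitely often, and $\limsup D_n(h_n)/h_n^2=\frac12\mu_2\|f'\|_{p,F}$ a.s.

**Remark 2.** The constant in (5) can vanish. For example, $\Gamma_p(0)=0$ for $p=1$ and for $p>2$. When $p>2$, parts (ii) and (iii) of Corollary 2 still give nondegenerate laws. We do not determine the exact order of $h_n^*$ for $p=1$ or $p>2$, and we do not claim that $d_n$ is optimal for $p=1$.

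## 3. Proof

Positive constants $c,C$ may depend on $F,k,p$. Pathwise estimates hold a.s. for all large $n$, uniformly in the other variables. We write $E_Z$ for expectation over $Z,Z'$ only, and set
$$g_n=\frac{\alpha_n}{\sqrt{2\ell_n}},\qquad Y=\alpha_n\circ F,\qquad \Delta_s(x)=Y(x+s)-Y(x),\qquad T_hu(x)=E_Zu(x-hZ).$$

The density $f$ is bounded and vanishes at $\pm\infty$. Since $(f^2)'=2ff'$ a.e., we have $|f(x)^2-f(y)^2|\le2M|F(x)-F(y)|$. Hence $f=w\circ F$, with $w(0)=w(1)=0$, and
$$|w(s)-w(t)|\le\sqrt{2M|s-t|},\qquad w(t)\le C\sqrt{t(1-t)}. \tag{6}$$
Also $w>0$ a.e., and $\beta_p>0$ because $f^2$ is not constant.

Put $b_h^\pm(x)=E_ZF(x\pm hZ)-F(x)$. Taylor's formula and dominated convergence give
$$|b_h^\pm|\le\tfrac12M\mu_2h^2,\qquad h^{-2}b_h^\pm\to v\circ F\quad dF\text{-a.e. as }h\to0. \tag{7}$$

We use four known almost sure properties of $\alpha_n$.

**(P1)** (Finkelstein [3].) The sequence $(g_n)$ is relatively compact in the uniform norm, and its set of limit points is $\mathcal K$.

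**(P2)** For all $s,t\in[0,1]$,
$$|\alpha_n(s)-\alpha_n(t)|\le C\big(\sqrt{|s-t|\log n}+n^{-1/2}\log n\big).$$
This follows from Bernstein's inequality on the grid $\{i/n\}$, the Borel–Cantelli lemma and monotonicity.

**(P3)** (Bass and Khoshnevisan [17].) The maximal local time of $\alpha_n$ is $O(\sqrt{\ell_n})$. Thus, for all Borel $\phi\ge0$,
$$\int_0^1\phi(\alpha_n(t))\,dt\le C\sqrt{\ell_n}\int_{\mathbb R}\phi(y)\,dy.$$

**(P4)** (Mogul'skii [18].) $\liminf\sqrt{\ell_n}\,\|\alpha_n\|_\infty=\pi/\sqrt8$.

By (P3), for small $c$ the set $\{|\alpha_n|>c\ell_n^{-1/2}\}$ carries at least half of each of the measures $dt$ and $w\,dt$. Therefore
$$c\ell_n^{-1/2}\le\|\alpha_n\|_p\le\|\alpha_n\|_\infty\le C\ell_n^{1/2}. \tag{8}$$
The definition of $B$ and the same observation give
$$B(g)\ge\frac c{\|g\|_\infty}\quad(1<p\le2),\qquad B(\alpha_n)\ge\frac{c\,\ell_n^{1-p/2}}{\|\alpha_n\|_\infty^{p-1}}\quad(p>2). \tag{9}$$
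For $p\ge2$, we have $\int|\alpha_n|^{p-2}\le\|\alpha_n\|_p^{p-2}$. For $1<p<2$, splitting at $|\alpha_n|=\ell_n^{-1/2}$ and using (P3) gives $\int|\alpha_n|^{p-2}\le C\ell_n^{1-p/2}$. Consequently,
$$c\ell_n^{-p}\le B(\alpha_n)\le C\ell_n^{1/2}\qquad(p>1). \tag{10}$$

The proof of Theorem 1 rests on three lemmas: a quadratic variation estimate, an evaluation of the Jensen gap, and a bound for the remaining term.

**Lemma 1.** *For $0<s\le n^{-1/10}$ and $-\infty<y\le\infty$,*
$$\Big|\int_{-\infty}^y\Delta_s(x)^2\,dx-sF(y)\Big|\le Csn^{-1/25}.$$

**Proof.** Denote the integral by $V(s,y)$. Put
$$\varpi(x)=F(x+s)-F(x),\qquad e(u,x)=I(x<u\le x+s)-\varpi(x),$$
and $H(u,u')=\int_{-\infty}^ye(u,x)e(u',x)\,dx$. Then $V(s,y)=n^{-1}\sum_{i,j}H(X_i,X_j)$.

We have $|e|\le1$, $\int|e(u,x)|\,dx\le2s$ and $E|e(X,x)|\le Cs$. Hence
$$|H|\le2s,\qquad EH(u,X)=0,\qquad \sigma^2:=\sup_uEH(u,X)^2\le Cs^3.$$
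Moreover, $EH(X,X)=\int_{-\infty}^y\varpi(1-\varpi)\,dx=sF(y)+O(s^2)$. By Hoeffding's inequality, the diagonal part of $V$ is within $sn^{-1/25}$ of this mean, except with probability at most $2\exp(-n^{23/25}/2)$.

For bounded symmetric kernels with $EH(u,X)=0$, the inequality of Giné, Latała and Zinn [19, Theorem 3.3] (see also [20, Theorem 3.4]) implies
$$P\Big(\Big|\sum_{i\ne j}H(X_i,X_j)\Big|>C(n\sigma+\|H\|_\infty)z^2\Big)\le Ce^{-z},\qquad z\ge1,$$
with $C$ universal. Take $z=\log^2n$. Outside this event, the off-diagonal part of $V$ is $O((s^{3/2}+s/n)\log^4n)=o(sn^{-1/25})$.

The Borel–Cantelli lemma now gives the assertion simultaneously for $s\in n^{-6}\mathbb Z\cap[n^{-4},n^{-1/10}]$ and $y\in\{F^{-1}(i/n):0<i<n\}\cup\{\infty\}$. Monotonicity extends it to all $y$. Since $|Y|\le\sqrt n$ and $Y$ has total variation $2\sqrt n$, we have $|V(s,y)-V(s',y)|\le8n|s-s'|$. This covers all $s\in[n^{-4},n^{-1/10}]$.

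Finally, two observations lie within $n^{-4}$ of each other with probability $O(n^{-2})$, so eventually this does not happen. For $s<n^{-4}$, the number $N(x)$ of observations in $(x,x+s]$ is then $0$ or $1$. Thus
$$V(s,y)=n^{-1}\int_{-\infty}^yN(x)\,dx+O(ns^2).$$
The first term lies between $sF_n(y)$ and $sF_n(y+s)$, and (8) completes the proof. □

For convex $\Phi$, define the Jensen gap
$$J_h(\Phi)=\int\{T_h(\Phi\circ Y)-\Phi(T_hY)\}\,dF\ge0.$$
It is linear in $\Phi$ and vanishes on affine functions. Also put
$$R_y(s)=\int|\Delta_s|\,I(|Y-y|\le|\Delta_s|)\,dF.$$

**Lemma 2.** *(a) For all $y,s\in\mathbb R$ and $h>0$,*
$$R_y(s)\le C|s|\log^2n,\qquad J_h(|\cdot-y|)\le2E_ZR_y(-hZ)\le Ch\log^2n.$$
*(b) If $p>1$, there is $\delta>0$ such that, for $0<h\le n^{-3/10}$,*
$$J_h(|\cdot|^p)=\tfrac12p(p-1)\psi h\int_0^1|\alpha_n|^{p-2}w\,dt+O(hn^{-\delta}).$$

**Proof.** (a) If $|s|\ge n^{-1}\log n$, then $|\Delta_s|\le\omega:=C\sqrt{|s|\log n}$ by (P2). Hence (P3) gives $R_y(s)\le C\omega^2\sqrt{\ell_n}$, which suffices.

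For smaller $|s|$, we have $|\Delta_s|\le\omega:=Cn^{-1/2}\log n$. Let $\bar Y$ be $Y$ truncated at the levels $y\pm2\omega$. Wherever the indicator in $R_y(s)$ is nonzero, $\Delta_s(x)=\bar Y(x+s)-\bar Y(x)$. So $R_y(s)$ is at most $\|f\|_\infty|s|$ times the total variation of $\bar Y$.

The limits of $\bar Y$ at $\pm\infty$ agree, so its total variation is twice its downward variation. The process $\alpha_n$ jumps only upward and has slope $-\sqrt n$ between jumps. The downward variation is therefore
$$\sqrt n\,\operatorname{Leb}\{|\alpha_n-y|\le2\omega\}\le C\sqrt{\ell_n}\log n.$$
This proves the bound on $R_y$.

Next, fix $x$ and choose $\epsilon=\pm1$ with $\epsilon(Y(x)-y)=|Y(x)-y|$. The integrand of $J_h(|\cdot-y|)$ is at most
$$E_Z\big[|Y(x-hZ)-y|-\epsilon(Y(x-hZ)-y)\big].$$
The bracket vanishes unless $y$ lies between $Y(x)$ and $Y(x-hZ)$, and then it is at most $2|\Delta_{-hZ}(x)|$. This proves (a).

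(b) Let $\Phi=|\cdot|^p$. For $p\ge2$, put $\Psi=\Phi$. For $p<2$, put $\tau=n^{-1/400}$ and choose $\Psi$ with $\Psi''(y)=p(p-1)\max(|y|,\tau)^{p-2}$.

In the latter case, $\rho=\Phi''-\Psi''$ is nonnegative and has integral $O(\tau^{p-1})$. Up to an affine function, $\Phi-\Psi=\frac12\int|\cdot-y|\rho(y)\,dy$. By (a) and (P3), replacing $\Phi$ by $\Psi$ changes both $J_h(\Phi)$ and $h\int\Phi''(\alpha_n)w$ by $O(h\tau^{p-1}\log^2n)$. It thus suffices to treat $\Psi$.

In both cases there is $q\in(0,1]$ such that, on $[-\|Y\|_\infty,\|Y\|_\infty]$, the supremum and the $q$-Hölder constant of $\Psi''$ are at most $L=Cn^{q/200}$. Put $\varphi=\Psi''(\alpha_n)w$. Taylor's formula at $Y(x)$, together with the expression of a variance through two independent copies, gives
$$J_h(\Psi)=\frac14E_Z\int\varphi(F(x))\{Y(x-hZ)-Y(x-hZ')\}^2dx+O\Big(L\,E_Z\int|\Delta_{-hZ}|^{2+q}dF\Big). \tag{11}$$

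Let $N=\lceil n^{1/50}\rceil$ and $\eta=n^{-q/200}\log n$. By (6) and (P2), $\varphi$ oscillates by $O(\eta)$ on intervals of length $1/N$. Divide $\mathbb R$ into $N$ intervals of $F$-mass $1/N$ and apply Lemma 1 to each. Since $LNn^{-1/25}=O(\eta)$, we get
$$\int\varphi(F(x+u))\Delta_s(x)^2dx=s\int_0^1\varphi\,dt+O(s\eta),\qquad 0\le s\le n^{-1/10},\quad |u|\le n^{-1/10}. \tag{12}$$

Let $S=h(|Z|+|Z'|)$. On $\{S\le n^{-1/10}\}$, a translation and (12) show that the first integral in (11) equals $h|Z-Z'|\int\varphi+O(S\eta)$. On the same event, Lemma 1 and (P2) give
$$L\int|\Delta_{-hZ}|^{2+q}dF\le CLS(n^{-1/20}\log n)^q=O(S\eta).$$

The complementary event has probability at most $Ch^2n^{1/5}\le Chn^{-1/10}$. By (8), it contributes $O(L\ell_n^2hn^{-1/10})=O(h\eta)$ to (11). Also $E_Z[S;S>n^{-1/10}]\int\varphi\le CLh^2n^{1/10}=O(h\eta)$. Hence $J_h(\Psi)=\frac12\psi h\int\varphi+O(h\eta)$. □

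**Lemma 3.** *For $p\ge1$, uniformly in $0<h\le n^{-3/10}$,*
$$\int\{T_h(|Y|^p)-|Y|^p\}\,dF=o\big(\sqrt n\,h^2\|\alpha_n\|_p^{p-1}\big).$$

**Proof.** Let $\nu$ be the signed measure with $\nu((-\infty,x])=|Y(x)|^p$. By Fubini's theorem, the left side equals $-\int b_h^+\,d\nu$. Considering the jumps and the continuous part separately gives
$$d|\nu|\le p\sqrt n\,(|Y|+n^{-1/2})^{p-1}\,d(F+F_n).$$
The order statistics satisfy $|\xi_{(\lceil nt\rceil)}-t|=O(a_n)$ uniformly in $t$. Hence, by (P2) and (8),
$$\|Y\|_{p,F_n}=\|\alpha_n\|_p+O(n^{-1/4}\log n)\le2\|\alpha_n\|_p.$$

Fix a rational $\epsilon>0$. By (7), there are a compactly supported $C^1$ function $\phi$ and $h_0>0$ such that the bounded nonrandom function $\chi=\sup_{0<h\le h_0}|h^{-2}b_h^+-\phi|$ satisfies $\|\chi\|_{p,F}<\epsilon$. By the strong law of large numbers, $\|\chi\|_{p,F_n}<\epsilon$ eventually. Hölder's inequality and integration by parts now give
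$$h^{-2}\Big|\int b_h^+d\nu\Big|\le\int\chi\,d|\nu|+\Big|\int\phi'\,|Y|^pdx\Big|\le C\epsilon\sqrt n\,\|\alpha_n\|_p^{p-1}+O(\ell_n^{p/2}).$$
The last term is negligible by (8). Let $\epsilon\downarrow0$. □

**Proof of Theorem 1.** We have $\sqrt n(\hat F_{n,h}-F)=T_hY+\sqrt n\,b_h^-$. Put $\gamma=\sqrt n\,h^2$. By (7),
$$\sqrt n\,\|\hat F_{n,h}-F\|_{p,F}=\|T_hY+\gamma\,v\circ F\|_{p,F}+o(\gamma). \tag{13}$$
By (P2), $\|T_hY-Y\|_\infty\le C(\sqrt{h\log n}+n^{-1/2}\log n)$. For $p=1$, we take
$$G_n(h)=J_h(|\cdot|), \tag{14}$$
which has the required bounds by Lemma 2(a).

If $h>n^{-3/10}$, then $\|T_hY-Y\|_\infty$, $hB(\alpha_n)$ and $h\log^2n$ are all $o(\gamma)$. So (3) follows from (13).

Let $h\le n^{-3/10}$. Then $\gamma$ and $\|T_hY-Y\|_\infty$ are $O(n^{-1/10})$. Write $\nabla(u)=|u|^{p-1}\operatorname{sgn}(u)/\|u\|_{p,F}^{p-1}$. Uniformly over $u$ with $\|u-Y\|_\infty\le Cn^{-1/10}$, we have $\|\nabla(u)-\nabla(Y)\|_{1,F}\to0$. For $p>1$, this follows from (8) and the Hölder estimates for the power function. For $p=1$, it follows from (P3).

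Integrating the derivative of the norm along a segment therefore gives
$$\|u+\gamma\,v\circ F\|_{p,F}-\|u\|_{p,F}=\gamma\{A(\alpha_n)+o(1)\}\qquad\text{for }u=Y\text{ and }u=T_hY. \tag{15}$$
It remains to show that $\|T_hY\|_{p,F}-\|Y\|_{p,F}=-G_n(h)+o(\gamma)$. Lemma 3 gives
$$\|T_hY\|_{p,F}^p-\|Y\|_{p,F}^p=-J_h(|\cdot|^p)+o(\gamma\|\alpha_n\|_p^{p-1}).$$
For $p=1$, this is the claim. For $p>1$, the mean value theorem and (8) show that the left side equals
$$(1+o(1))\,p\|\alpha_n\|_p^{p-1}\big(\|T_hY\|_{p,F}-\|Y\|_{p,F}\big).$$
By Lemma 2(b), (8) and (10), $J_h(|\cdot|^p)/(p\|\alpha_n\|_p^{p-1})=(1+o(1))hB(\alpha_n)$. This proves (3). □

**Proof of Corollary 1.** Inequality (4) follows from (3), (10) and the triangle inequality. If $nh_n^4/\ell_n\to0$, then $h_n^2+h_nd_n=o(a_n)$, so (1) implies (2). □

Property (P1) alone does not give the lower bound in Theorem 2 when $p<2$, because the gain from smoothing is then sensitive to the behavior of $g_n$ near its zeros. We control that behavior by a change of measure.

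Let $\mathcal P$ be the set of $g\in\mathcal K$ with $\|g'\|_2<1$ that consist of finitely many linear pieces, all with nonzero slope. Note that $B$ is finite on $\mathcal P$. Fix $g\in\mathcal P$, let $n_j=j^j$, and take $X_i=F^{-1}(\xi_i)$.

For large $j$, let $Q_j$ be the law under which the $\xi_i$ are independent, have density $1+a_{n_j}g'\in[\frac12,2]$ for $n_{j-1}<i\le n_j$, and are uniform otherwise. Under $Q_j$ we always take $n=n_j$ and write $E_j$ for expectation. Then
$$E_j\alpha_n=m_jg,\qquad m_j=(1-n_{j-1}/n_j)\sqrt{2\ell_n}\sim\sqrt{2\ell_n}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the two blocks of observations, gives
$$\|g_n-g\|_\infty\to0\quad\text{in }Q_j\text{-probability}. \tag{16}$$

**Lemma 4.** *Let $\mathcal E_n$ be events depending symmetrically on $\xi_1,\dots,\xi_n$. If $\liminf_jQ_j(\mathcal E_{n_j})>0$, then $P(\mathcal E_n\text{ infinitely often})=1$.*

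**Proof.** Under $Q_j$, the variable $L_j=\log(dQ_j/dP)$ has mean $(\|g'\|_2^2+o(1))\log j$ and variance $O(\log j)$. So $Q_j(L_j\le\log j)\to1$.

Let $\mathcal F_j=\sigma(\xi_i:i\le n_j)$ and $q_j=Q_j(\mathcal E_{n_j},\,L_j\le\log j\mid\mathcal F_{j-1})$. Then $P(\mathcal E_{n_j}\mid\mathcal F_{j-1})\ge q_j/j$. Since $P=Q_j$ on $\mathcal F_{j-1}$, we have $\liminf Eq_j>0$.

Apply the reverse Fatou lemma to the bounded averages $(\sum_{j\le N}q_j/j)/(\sum_{j\le N}1/j)$. It shows that $\sum q_j/j=\infty$ with positive probability. By Lévy's conditional Borel–Cantelli lemma, $\mathcal E_{n_j}$ occurs infinitely often with positive probability. The Hewitt–Savage law makes this probability one. □

We also need an elementary local bound. If $S$ is a sum of between $n/2$ and $n$ independent Bernoulli variables, each with variance at least $\sigma^2>0$, then
$$P(S=i)\le\frac C{\sigma\sqrt n}\exp\Big(-\frac{(i-ES)^2}{2n}\Big). \tag{17}$$
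To see this, split $S$ into two halves. On $\{S=i\}$, one half deviates from its mean by at least $|i-ES|/2$, and Hoeffding's inequality bounds the probability of this. The other half is independent of it and, by Fourier inversion, has atoms of size at most $C/(\sigma\sqrt n)$.

**Lemma 5.** *Let $p>1$.*

*(a) For each $g\in\mathcal P$, a.s. there is a subsequence along which $\|g_n-g\|_\infty\to0$ and $B(g_n)\to B(g)$.*

*(b) The supremum defining $\Gamma_p(\theta)$ may be restricted to a countable subset of $\mathcal P$ that does not depend on $\theta$.*

**Proof.** (a) For $p\ge2$, use (P1) and continuity. Let $p<2$. Since $\alpha_n$ has slope $-\sqrt n$ between jumps,
$$\int_0^1\phi(\alpha_n)w\,dt=\int\phi(y)\Lambda(y)\,dy,\qquad \Lambda(y)=n^{-1/2}\sum_{t:\,\alpha_n(t)=y}w(t),$$
for Borel $\phi\ge0$. Every $t$ in the sum satisfies $nt+\sqrt n\,y\in\mathbb Z$. By (6) and (17),
$$E_j\Lambda(y)\le\frac Cn\sum_{t\in(0,1):\ nt+\sqrt ny\in\mathbb Z}e^{-(y-m_jg(t))^2/2}\le\frac{C_g}{m_j}.$$
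For the last step, the summand is unimodal on each linear piece of $g$, so the normalized sum there is at most the corresponding integral plus $1/n$. It follows that
$$E_j\int_0^1|g_n|^{p-2}I(|g_n|\le\epsilon)\,w\,dt\le C_g\epsilon^{p-1}.$$
The functional $u\mapsto\int\max(|u|,\epsilon)^{p-2}w$ is continuous in the uniform norm. Using (16) and letting $\epsilon\downarrow0$, we get $B(g_n)\to B(g)$ in $Q_j$-probability. Now apply Lemma 4 to the events $\{\|g_n-g\|_\infty+|B(g_n)-B(g)|\le\epsilon\}$, for rational $\epsilon>0$.

(b) Let $g\in\mathcal K\setminus\{0\}$ with $B(g)<\infty$. By scaling, we may assume that $\|g'\|_2<1$. Let $\zeta(t)=\min(t,1-t)$ and $0<\eta<1-\|g'\|_2$. If $\tilde g$ is a linear interpolant of $g$, then $\tilde g+u\zeta\in\mathcal P$ for all but finitely many $u\in[-\eta,\eta]$. For $p\ge2$, continuity of $A$ and $B$ shows that the supremum may be restricted to $\mathcal P$.

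For $p<2$, put
$$\Theta_\eta(g)=\frac1{2\eta}\int_{-\eta}^{\eta}\int_0^1|g+u\zeta|^{p-2}w\,dt\,du.$$
For fixed $t\in(0,1)$, the average of $|g(t)+u\zeta(t)|^{p-2}$ over $u$ is continuous in $g(t)$ and is at most $C\max(|g(t)|,\eta\zeta(t))^{p-2}$. Dominated convergence therefore gives $\Theta_\eta(g)\to\int|g|^{p-2}w$ as $\eta\to0$. For fixed $\eta$, it also gives $\Theta_\eta(\tilde g)\to\Theta_\eta(g)$ as the mesh tends to zero.

Choose an admissible $u$ with $\int|\tilde g+u\zeta|^{p-2}w\le\Theta_\eta(\tilde g)$. This produces elements of $\mathcal P$ converging uniformly to $g$, along which $\limsup B\le B(g)$ and $A\to A(g)$.

Finally, for any $p>1$, choose a countable subset of $\mathcal P$ whose image under $(A,B)$ is dense in the image of $\mathcal P$. □

For $g\in\mathcal P$, let $\kappa(g)$ be the sum of $1/|g'|$ over all one-sided slopes at the zeros of $g$.

**Lemma 6.** *There is $C_0$, independent of $g\in\mathcal P$, such that for all large $j$ and all $|s|\le n^{-1/3}$,*
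$$E_jR_0(s)\le C_0\kappa(g)|s|/\sqrt{2\ell_n}.$$

**Proof.** Fix $x$, and put $t=F(x)$, $\Delta=\Delta_s(x)$ and $\varpi=|F(x+s)-F(x)|$. Let $\iota_i$ indicate that $X_i$ lies between $x$ and $x+s$. Then $|\Delta|=n^{-1/2}|\sum_i(\iota_i-\varpi)|$ and $|E_j\iota_i-\varpi|\le a_n\|g'\|_\infty\varpi$. Also
$$U:=E_j[Y(x)\mid\iota_1,\dots,\iota_n]-m_jg(t)=n^{-1/2}\sum_ic_i(\iota_i-E_j\iota_i),$$
with nonrandom $|c_i|\le1$. For large $j$, direct moment calculations give
$$E_j\Delta^2\le3\varpi,\qquad E_j|\Delta|\le3\sqrt n\,\varpi,\qquad E_j(\Delta^4+U^4)\le C(\varpi^2+\varpi/n). \tag{18}$$
Hence $E_j[|\Delta|;\,|\Delta|+|U|>1]\le C|s|n^{-1/3}$. The points with $t(1-t)<2\|f\|_\infty|s|$ have $F$-mass $O(|s|)$, so they contribute $O(|s|^{3/2})$ to $E_jR_0(s)$.

At all other points, $\varpi\le t(1-t)/2$, and (6) gives
$$\varpi\le|s|w(t)+Ms^2\le C|s|\sqrt{t(1-t)}.$$
Condition on $(\iota_i)$, and suppose that $|\Delta|+|U|\le1$. At least $n/2$ of the $\iota_i$ vanish. The corresponding variables $I(X_i\le x)$ are conditionally independent, with variances at least $t(1-t)/16$, and the others are fixed.

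The event $|Y(x)|\le|\Delta|$ allows at most $2\sqrt n|\Delta|+1$ values of $Y(x)$. Each is at distance at least $m_j|g(t)|-1$ from the conditional mean. By (17), the conditional probability of this event is at most
$$C(|\Delta|+n^{-1/2})\{t(1-t)\}^{-1/2}e^{-m_j^2g(t)^2/4}.$$
Multiplying by $|\Delta|$, using (18) and integrating, we obtain
$$E_jR_0(s)\le C|s|\Big(\int_0^1e^{-m_j^2g(t)^2/4}dt+n^{-1/6}\Big),$$
with $C$ independent of $g$. The integral is asymptotic to $\sqrt\pi\,\kappa(g)/m_j$. □

**Proof of Theorem 2.** Put $\theta_n=h_n^2/r_n$, so that $\theta_n\to\theta$ and $h_n/\sqrt{2n\ell_n}=(1-\theta_n)r_n$. By (3) and convexity of the norm,
$$\frac{D_n(h_n)}{r_n}\ge\theta_nA(g_n)-\frac{G_n(h_n)}{\sqrt n\,r_n}+o(1). \tag{19}$$

*The case $p=1$.* By (4), the upper limit is at most $\theta\beta_1$. Given $\epsilon>0$, choose a step function $\sigma$ with values $\pm1$ such that $\int\sigma v>\beta_1-\epsilon$. There is $g\in\mathcal P$ with $\operatorname{sgn}g=\sigma$ a.e. and $\kappa(g)<\epsilon$: use very short steep pieces next to the zeros, and small nonzero slopes elsewhere. In particular, $\Gamma_1(\theta)=\theta\beta_1$.

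Let $W_n=E_Z[R_0(-h_nZ);\,h_n|Z|\le n^{-1/3}]$. By Lemma 6 and Markov's inequality, the bound
$$W_n\le2C_0\epsilon\,E|Z|\,h_n/\sqrt{2\ell_n}$$
has $Q_j$-probability at least $1/2$ for large $j$. By (16) and Lemma 4, a.s. it holds along a subsequence on which $g_n\to g$ uniformly. On this subsequence $A(g_n)\to A(g)$, because $g\ne0$ a.e.

By (14) and Lemma 2(a),
$$G_n(h_n)\le2W_n+Ch_n^2n^{1/3}\log^2n=2W_n+o(\sqrt n\,h_n^2).$$
Thus (19) shows that the upper limit is at least $\theta(\beta_1-\epsilon)-C\epsilon$. Let $\epsilon\downarrow0$.

*The lower bound for $p>1$.* Here $G_n(h_n)/(\sqrt n\,r_n)=(1+o(1))(1-\theta_n)B(g_n)$. Lemma 5 and (19) show that the upper limit is at least $\Gamma_p(\theta)$, outside a null set independent of $(h_n)$.

*The upper bound for $p>1$.* The functional $A$ is scale invariant and continuous on $L_p\setminus\{0\}$, and $A(v)=\beta_p$. Positive multiples of elements of $\mathcal P$ are dense in $L_p$. Hence $\Gamma_p(1)=\beta_p$, and (4) settles the case $\theta=1$.

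Whenever $h_n\le n^{-3/10}$, (3) and (15) give
$$\frac{D_n(h_n)}{r_n}=\theta_nA(g_n)-(1+o(1))(1-\theta_n)B(g_n)+o(1). \tag{20}$$
If $\theta<1$, this applies for all large $n$. Take a subsequence realizing the upper limit. By the lower bound just proved, $B(g_n)$ is bounded along it. By (P1), we may assume that $g_n\to g\in\mathcal K$ uniformly.

If $g\ne0$, then $A(g_n)\to A(g)$, and $B(g)\le\liminf B(g_n)$ by Fatou's lemma. So the limit in (20) is at most $\Gamma_p(\theta)$.

If $g=0$, then $p>2$ by (9). Put $u_n=(|g_n|/\|g_n\|_p)^{p-1}$. Then $\int u_nw\le C\|g_n\|_\infty B(g_n)\to0$. Hölder's inequality gives
$$\int_0^1 u_n\,dt\le\epsilon^{-1}\int_0^1 u_nw\,dt+\operatorname{Leb}\{w<\epsilon\}^{1/p}.$$
Since $w>0$ a.e. and $v$ is bounded, $A(g_n)\to0$. The limit in (20) is therefore at most $0$.

It remains to check that $\Gamma_p(\theta)\ge0$ for $p>2$. The symmetric tent function on $[0,\tau]$ with height $\sqrt\tau/2$ belongs to $\mathcal K$. By (6), it satisfies $|A|+B\le C\tau^{1/p}$. Letting $\tau\downarrow0$ completes the proof. □

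**Proof of Corollary 2.** (i) The first two identities were obtained above. For $p=2$, we have $B(g)=\psi Ef(X)/(2\|g\|_2)$, and $\sup_{\mathcal K}\|g\|_2=1/\pi$ by Wirtinger's inequality.

(ii) Finiteness follows from (4). If $\lim h_n/a_n>0$, then $\theta=1$, and positivity follows from Theorem 2. If $h_n=o(a_n)$, then (P4) and (9) give $B(\alpha_n)\ge c\sqrt{\ell_n}$ infinitely often. For large such $n$, (3) yields $D_n(h_n)\le-ch_na_n$.

(iii) By the mean value theorem, the sequence equals $z_n^{p-1}D_n(h_n)/r_n$, where $z_n$ lies between $\|g_n\|_p$ and $\|g_n\|_p+D_n(h_n)/a_n$. By (P1), it suffices to show that it tends to $\Xi(g)$ along every subsequence on which $g_n\to g$ uniformly.

For indices with $h_n\le n^{-3/10}$, (4) and (8) give $z_n\sim\|g_n\|_p$, and the claim follows from (20).

Infinitely many other indices can occur only if $\theta=1$. For them, $D_n(h_n)=O(h_n^2)$ and $z_n\to\|g\|_p$. This settles the case $g=0$. If $g\ne0$, then (3) and the continuous differentiability of the norm at $g$ give $D_n(h_n)/r_n\to A(g)$, as required. □

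**Proof of Corollary 3.** By (9), $B\ge c$ on $\mathcal K\setminus\{0\}$. Together with $|A|\le\beta_p$ and $\Gamma_p(1)>0$, this gives $0<\lambda_p<\infty$. For $\theta=\lambda/(1+\lambda)$,
$$\theta A-(1-\theta)B=\frac{\lambda A-B}{1+\lambda}.$$
If $\lambda>\lambda_p$, then $\Gamma_p(\theta)>0$. By Theorem 2, $h_n^*\le\lambda/\sqrt{2n\ell_n}$ infinitely often.

If $0\le\lambda<\lambda_p$, then $\lambda A-B\le-(1-\lambda/\lambda_p)B$, so $\Gamma_p(\theta)<0$. Suppose that the lower limit in the corollary were less than $\lambda_p$. Along a subsequence there would be $h_n>0$ with $D_n(h_n)\ge0$ and $h_n\sqrt{2n\ell_n}\to\lambda<\lambda_p$. Extend these to a full sequence with the same limit. This contradicts Theorem 2, which holds for all such sequences simultaneously.

For $p=2$, integration by parts gives $\int_0^1gv\,dt=-\frac14\mu_2\int_0^1g'w^2\,dt$. Since $\int g'=0$, the maximum over $\mathcal K$ is $\frac14\mu_2\sqrt{\operatorname{Var}(f(X)^2)}$. The formula for $\lambda_2$ follows from $B(g)/A(g)=\psi Ef(X)/(2\int gv)$. □
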